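\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,tikz,hyperref}
\usetikzlibrary{automata}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\spnewtheorem{numberedclaim}{Claim}{\bfseries}{\itshape}
\spnewtheorem*{proofidea}{Proof Idea}{\itshape}{\rmfamily}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\HCS}{\mathsf{HCS}}
\newcommand{\LCS}{\mathsf{LCS}}
\newcommand{\Pf}{\mathcal{P}_{\mathrm f}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\Down}{\operatorname{Down}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\into}{\hookrightarrow}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\kw}[1]{\mathbf{#1}\ }
\newcommand{\inc}[1]{#1\texttt{++}}
\newcommand{\dec}[1]{#1\texttt{-{}-}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Write}{\mathsf{Write}}
\newcommand{\Gen}{\mathsf{Gen}}

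\title{History-Constrained Systems with Coverability Guards are Strictly Weaker than\\ Lossy Channel Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Coverability Guards and Lossy Channels}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the languages of history-constrained systems (HCS) whose guards are non-deterministic vector addition systems with states (VASS) under coverability acceptance. Kuijer, Purser, Sinclair-Banks, and Totzke showed that these systems are more expressive than their guards. We measure how much more, by comparing them with lossy channel systems (LCS) whose channels can be cleared.

Simulating guards with $d$ counters takes exactly $d$ message letters. An LCS with $d$ letters suffices even when guards are nested and actions are hidden. For a one-state HCS with a single four-state guard, $d-1$ letters do not suffice, whatever the number of channels. The guard dimension therefore yields a strict hierarchy. The simulation rests on an order embedding of the finite downward-closed subsets of $\NN^d$ into tuples of words.

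Conversely, one-counter guards with hidden actions capture the one-letter LCS, but no number of counters captures the subword relation on two letters. The same proof shows that this LCS language is not a coverability language of Petri nets with unordered data. This settles one direction of a question of Bonnet, Finkel, Haddad, and Rosa-Velardo.
\end{abstract}

\section{Introduction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,semithick,initial text={},font=\small,
  every state/.style={minimum size=7mm,inner sep=1pt}]
\node[state,initial] (s0) at (0,0) {$s_0$};
\node[state] (s1) at (2.6,0) {$s_1$};
\node[state] (s2) at (5.2,0) {$s_2$};
\node[state,accepting] (s3) at (7.8,0) {$s_3$};
\path[->]
 (s0) edge[loop above] node{$\Sigma_d$} (s0)
 (s0) edge node[above]{\texttt{offer}} (s1)
 (s1) edge[loop above] node{$a_i,\ +e_i$} (s1)
 (s1) edge node[above]{$\Sigma_d$} (s2)
 (s2) edge[loop above] node{$\Sigma_d$} (s2)
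 (s2) edge node[above]{\texttt{ask}} (s3)
 (s1) edge[bend right=25] node[below]{\texttt{ask}} (s3)
 (s3) edge[loop above] node{$a_i,\ -e_i$} (s3);
\end{tikzpicture}
\caption{The guard $G_d$ of the broker's \texttt{grant} action, over the alphabet $\Sigma_d=\{a_1,\dots,a_d,\texttt{offer},\texttt{ask},\texttt{grant}\}$. The letter $a_i$ stands for one unit of resource $i$, and $e_i$ is the $i$-th unit vector. Transitions without a vector leave the counters unchanged.}
\label{fig:broker}
\end{figure}

A history-constrained system (HCS) is a state machine whose transitions carry guards. A guard is an automaton that observes all actions performed so far, and its transition is available only when it accepts this history. Kuijer, Purser, Sinclair-Banks, and Totzke~\cite{KPST} introduced the model to describe components that share a bus. Following them, we write X[Y] for systems with an outer automaton of type X and guards of type Y. We consider guards that are vector addition systems with states accepting by control state (Cover-VASS).

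Take a broker for $d$ kinds of resources. Providers post standing offers, clients ask for bundles, and a request may be granted if it fits within some earlier offer. One non-deterministic guard with $d$ counters enforces this rule: it guesses an offer, adds it to its counters, and subtracts the request (Fig.~\ref{fig:broker}). Each run of the guard handles a single vector. However, the guard may guess differently every time it is consulted, so the system as a whole remembers an unbounded set of vectors.

Kuijer et al.\ prove that deterministic Cover-VASS guards keep HCS within the Cover-VASS languages, and that non-deterministic ones do not~\cite[Theorem~5]{KPST}. Their separating language needs only one counter that can be reset, and they give no upper limit on the power of non-deterministic guards. How far can the separation be pushed? We answer this using lossy channel systems (LCS), which are finite automata with unreliable FIFO queues.

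\subsubsection{Contributions}
Let $\HCS_d$ be the class of languages of HCS built from $d$-dimensional Cover-VASS, where guards may be nested and actions may be renamed or hidden. Let $\LCS_k$ be the class of languages of LCS with $k$ message letters and any number of channels, where channels can be cleared and acceptance is by control state. We determine all inclusions between the two families.

\begin{theorem}\label{thm:main}
For all $d\ge1$ and $k\ge0$:
\begin{enumerate}[(i)]
\item $\HCS_d\subseteq\LCS_k$ if and only if $d\le k$;
\item $\LCS_k\subseteq\HCS_d$ if and only if $k\le1$.
\end{enumerate}
In particular, $\LCS_1=\HCS_1\subsetneq\HCS_2\subsetneq\HCS_3\subsetneq\cdots$ and $\bigcup_d\HCS_d\subsetneq\bigcup_k\LCS_k$.
\end{theorem}

\paragraph{The lower bound.}
In Section~\ref{sec:lower} we show that the broker for $d$ resources needs $d$ message letters. The broker uses neither nesting nor hiding. Already for $d=2$, its language is beyond every monotone counter system, including Petri nets with resets or transfers under coverability acceptance.

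\paragraph{A matching simulation.}
Section~\ref{sec:upper} shows that this bound cannot be improved. The difficulty is to store a set of vectors so that losing messages never creates a new vector. A plain list fails, since losing a separator merges two entries. We give an encoding that survives losses, and show how to read and rewrite it while losses occur. A by-product is an order embedding of the finite downward-closed subsets of $\NN^d$ into tuples of words over $d$ letters.

\paragraph{What guards cannot do.}
In Section~\ref{sec:sub} we prove that no $\HCS_d$ contains
\[
\Sub=\{u\#v : u,v\in\{a,b\}^*,\ v\text{ is a subword of }u\},
\]
although an LCS with two states and one channel accepts it. The proof also shows that $\Sub$ is not a coverability language of any $\nu$-Petri net (a Petri net with unordered data and fresh names). The usual comparison of maximal order types is of no help here, because binary words have type only $\omega^\omega$. We pass to limits of increasing sequences repeatedly. This drives the type on the side of words arbitrarily high below $\omega^{\omega^\omega}$, while the type on the side of $d$-dimensional vectors stays below $\omega^{\omega^{d+1}}$.

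\subsubsection{Related work}
Abdulla, Delzanno, and Van Begin~\cite{ADV} classify well-structured systems by their languages, and place LCS strictly above Petri nets with resets and transfers. Bonnet, Finkel, Haddad, and Rosa-Velardo~\cite{BFHR} separate such classes through order reflections and maximal order types, and show that the alphabet size of LCS matters. Lemma~\ref{lem:compare} is a form of their witness-language argument, and our lower bound in Section~\ref{sec:lower} applies their method. They leave open how LCS compare with $\nu$-Petri nets. We show that LCS languages are not all $\nu$-Petri net languages; we do not settle the opposite inclusion.

Tracking all runs of a net by a downward-closed set is standard~\cite{JEM}. The maximal order type of the finite downward-closed subsets of $\NN^d$ was computed by Altman and Weiermann~\cite{AW}, and Balasubramanian~\cite{Bala} bounds their controlled bad sequences. This type equals that of words over $d$ letters. Our results show that for $d\ge2$ the two orders nevertheless differ in power.

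Our limits form the ideal completion, and our description of limits of multisets is a version of the known one~\cite{FG,GHKNS}. Iterated ideals of words have also been studied by Pakhomov and Sold\`a~\cite{PS}. The arithmetic subroutines in our simulation are weak computations in the usual sense~\cite{Hack,Sch}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Vectors and tuples are ordered componentwise, and finite sets are ordered by equality unless stated otherwise. We write $u\preceq v$ if $u$ is a (scattered) subword of $v$, and ${\downarrow}E$ for the downward closure of $E$.

\subsection{HCS with Coverability Guards}

A \emph{Cover-$d$-VASS} over $\Sigma$ has finitely many states, an initial state, accepting states, and finitely many transitions $(p,a,\delta,q)$ with $a\in\Sigma\cup\{\varepsilon\}$ and $\delta\in\mathbb Z^d$. Such a transition leads from the configuration $(p,x)$ to $(q,x+\delta)$, provided both vectors are in $\NN^d$. A run starts in the initial state with all counters zero. It is accepting if it ends in an accepting state.

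A \emph{nested $d$-HCS} is a list $A=(V_1,\dots,V_r)$ of Cover-$d$-VASS over $\Sigma$ with disjoint state sets, in which each transition of $V_i$ is either unguarded or has a guard $j<i$. We define languages $L_1,\dots,L_r$ inductively. A run of $V_i$ is \emph{admissible} if, whenever it takes a transition with guard $j$, the word read before that transition is in $L_j$. The language $L_i$ consists of the words read by admissible accepting runs of $V_i$. We put $L(A)=L_r$.

The class $\HCS_d$ consists of the languages $h(L(A))$, where $A$ is a nested $d$-HCS and $h$ is a morphism that maps each letter to a letter or to $\varepsilon$. It includes the NFA[Cover-$d$-VASS] languages of~\cite{KPST}: there $h$ is the identity, only $V_r$ has guarded transitions, and $V_r$ does not use its counters.

\subsection{Lossy Channel Systems}

An LCS~\cite{AJ} is a finite automaton with $\varepsilon$-transitions and finitely many FIFO channels, initially empty, over a finite message alphabet $\Gamma$. A transition may send a letter to a channel ($c!m$), receive the first letter of a channel ($c?m$), or clear a channel. Any messages may be lost at any time. A word is accepted if some run on it ends in an accepting state. The class $\LCS_k$ consists of the languages accepted with $|\Gamma|\le k$. The input alphabet is unrestricted.

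Thus $\LCS_0$ is the class of regular languages, and $\LCS_1$ is that of lossy counter machines~\cite{Mayr}, or equivalently Cover-VASS with resets. Clearing can be eliminated at the cost of one extra letter: send a marker and receive messages until it returns. Hence $\bigcup_k\LCS_k$ is the usual class of LCS languages.

\subsection{Well-Quasi-Orders}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has an infinite non-decreasing subsequence. If $X$ and $Y$ are wqos, then so are $X\times Y$ and the following.
\begin{itemize}
\item $\Pf(X)$, the finite subsets of $X$, where $A\le B$ if ${\downarrow}A\subseteq{\downarrow}B$.
\item $\Ms(X)$, the finite multisets over $X$, where $A\le B$ if the elements of $A$ can be mapped injectively to greater or equal elements of $B$.
\item $X^*$, the words over $X$, ordered likewise by injections that preserve the order of positions.
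\end{itemize}
We write $\Down(X)$ for the downward-closed subsets of $X$ under inclusion.

A \emph{reflection} is a map $\varphi\colon X\to Y$ such that $\varphi(x)\le\varphi(x')$ implies $x\le x'$. We write $X\into Y$ if one exists. The \emph{maximal order type} $o(X)$ of a wqo is the largest order type of a linear extension of $X$, after identifying equivalent elements. We use the following published results.

\begin{fact}\label{fact:types}
\begin{enumerate}[(a)]
\item If $X\into Y$ and $Y$ is a wqo, then $X$ is a wqo and $o(X)\le o(Y)$~\cite{BFHR}.
\item For wqos, $o(X\times Y)$ is the natural product of $o(X)$ and $o(Y)$~\cite{dJP}. In particular, $o([s]\times\NN^d)=\omega^d\cdot s$.
\item If $\Gamma$ is a partial order with $k\ge1$ elements, then $o(\Gamma^*)=\omega^{\omega^{k-1}}$~\cite{dJP,Schmidt}.
\item If $X$ is a wqo with $o(X)<\varepsilon_0$, then $o(\Ms(X))=\omega^{o(X)}$~\cite{Wei}.
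\item For $d\ge1$, $o(\Pf(\NN^d))=\omega^{\omega^{d-1}}$~\cite[Theorem~1.2]{AW}.
\end{enumerate}
\end{fact}

\subsection{Monotone Systems}

A \emph{monotone system over} a quasi-order $Y$ is a labelled transition system, possibly with $\varepsilon$-transitions, whose configurations lie in $Y$. It has initial and final configurations, and whenever $c\le c'$, every word accepted from $c$ is accepted from $c'$.

An LCS with states $Q$ and $c$ channels is monotone over $Q\times(\Gamma^*)^c$. Under coverability acceptance, Petri nets with resets or transfers are monotone over some $Q\times\NN^c$. Under the same acceptance, $\nu$-Petri nets~\cite{RF} and unordered data nets~\cite{LNORW} with $d$ places are monotone over $\Ms(\NN^d)$: up to renaming, a marking is the multiset of the token counts of its data values.

A language $L$ \emph{compares} a quasi-order $X$ if there are words $u_x,v_x$, for $x\in X$, such that $u_yv_x\in L$ if and only if $x\le y$.

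\begin{lemma}[cf.~\cite{BFHR}]\label{lem:compare}
If $L$ compares $X$ and is accepted by a monotone system over $Y$, then $X\into Y$.
\end{lemma}
\begin{proof}
Fix an accepting run on $u_xv_x$, and let $\varphi(x)$ be a configuration at which it has read exactly $u_x$. If $\varphi(x)\le\varphi(y)$, then $v_x$ is accepted from $\varphi(y)$. So $u_yv_x\in L$, and $x\le y$.\qed
\end{proof}

HCS are monotone too. Let $A=(V_1,\dots,V_r)$ be a nested $d$-HCS, and let $Q$ be the set of all its states. For $D\in\Down(Q\times\NN^d)$, write $D_q=\{x:(q,x)\in D\}$. Say that $D$ \emph{enables} $j$ if $D_q\ne\emptyset$ for some accepting state $q$ of $V_j$. Let $D(w)$ be the downward closure of the configurations reached by admissible runs of $V_1,\dots,V_r$ on $w$.

For $a\in\Sigma$, we define $D\cdot a$ on the states of $V_i$ by induction on $i$. It is the downward closure of the configurations that $V_i$ reaches from $D$ by one $a$-transition followed by any number of $\varepsilon$-transitions. Here the guard of the $a$-transition, if any, must be enabled by $D$. The guards of the $\varepsilon$-transitions, which are smaller than $i$, must be enabled by $D\cdot a$.

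\begin{lemma}\label{lem:step}
We have $w\in L_j$ if and only if $D(w)$ enables $j$, and $D(wa)=D(w)\cdot a$. Each language $h(L(A))$ is accepted by a monotone system over $\Down(Q\times\NN^d)$.
\end{lemma}
\begin{proof}
The first statement is immediate. For the second, split an admissible run on $wa$ just before it reads the last letter. Taking downward closures does no harm, because a path from $(p,x)$ can be followed from any larger configuration, with a larger result. Finally, $D\mapsto D\cdot a$ preserves inclusion, by induction on $i$. So the system with initial configuration $D(\varepsilon)$, transitions $D\xrightarrow{h(a)}D\cdot a$, and the sets enabling $r$ as final configurations is monotone and accepts $h(L(A))$.\qed
\end{proof}

\section{Guards with $d$ Counters Need $d$ Letters}\label{sec:lower}

The \emph{broker} is the following DFA[Cover-$d$-VASS]. Its outer automaton has one state, which is accepting, with a loop for each letter of $\Sigma_d$. The \texttt{grant} loop is guarded by $G_d$ from Fig.~\ref{fig:broker}, and the other loops are unguarded. Let $K_d$ be its language.

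\begin{theorem}\label{thm:lower}
Let $d\ge1$. If $K_d$ is accepted by a monotone system over a wqo $Y$, then $o(Y)\ge\omega^{\omega^{d-1}}$. Hence $K_d\notin\LCS_{d-1}$, and $K_2$ is not accepted by any monotone system over $Q\times\NN^c$ with $Q$ finite.
\end{theorem}
\begin{proof}
For $x\in\NN^d$, let $\langle x\rangle=a_1^{x_1}\cdots a_d^{x_d}$. For a finite set $A\subseteq\NN^d$, listed in any order, let
\[
u_A=\prod_{x\in A}\texttt{offer}\,\langle x\rangle,\qquad
v_A=\prod_{x\in A}\texttt{ask}\,\langle x\rangle\,\texttt{grant}.
\]
Consider the prefix of $u_Bv_A$ that ends just before the \texttt{grant} for $x$. An accepting run of $G_d$ on this prefix adds at most $y$ to its counters, for some $y\in B$, and then subtracts $x$. The guard can also add all of any chosen $y\in B$. So the prefix is accepted if and only if $x\in{\downarrow}B$. Therefore $K_d$ compares $\Pf(\NN^d)$, and the bound follows from Lemma~\ref{lem:compare} and Fact~\ref{fact:types}(a,e).

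For an LCS with $1\le k<d$ letters,
\[
o(Q\times(\Gamma^*)^c)=\omega^{\omega^{k-1}\cdot c}\cdot|Q|<\omega^{\omega^k}\le\omega^{\omega^{d-1}}.
\]
For $k=0$ the type is finite. Finally, $o(Q\times\NN^c)<\omega^\omega$.\qed
\end{proof}

In dimension one, guards can simulate every one-letter LCS. As in the delimited Kleene star construction of~\cite{KPST}, a guard forgets the past by guessing where to start counting.

\begin{proposition}\label{prop:one}
$\LCS_1\subseteq\HCS_1$.
\end{proposition}
\begin{proof}
With one message letter, a run remains valid when its losses are omitted, so we consider only runs without losses. Let $\Sigma$ be the set of transitions of the LCS, and let $h$ map each transition to its label. The outer automaton follows the control states of the LCS.

Each receive from a channel $c$ has the following guard. It starts counting either at the beginning or just after a guessed clearing of $c$. From then on it adds $1$ for each send to $c$, subtracts $1$ for each receive from $c$, and blocks if $c$ is cleared again. It enters its accepting state by an $\varepsilon$-transition with effect $-1$. On the history of a run without losses, it accepts exactly when $c$ is non-empty. By induction on length, the admissible runs of the outer automaton are exactly the runs of the LCS without losses.\qed
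\end{proof}

\section{Guards with $d$ Counters Need Only $d$ Letters}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $d\ge1$, we have $\HCS_d\subseteq\LCS_d$, and the translation is effective.
\end{theorem}

The LCS will maintain finite parts of the sets $D(w)_q$. We first encode sets of vectors by words, and then show how to compute with the encoding.

\subsection{Encoding Sets of Vectors by Words}

Fix $d\ge1$ and the message alphabet $[d]$. Let $f(0)=2$ and $f(y+1)=f(y)^{2d}$. This function is increasing and satisfies
\begin{equation}\label{eq:growth}
f(y+1)>(f(y)+1)^d .
\end{equation}
We apply $f$ to vectors componentwise. For $n\in\NN^d$, define
\[
P_{d+1}(n)=\varepsilon,\qquad P_j(n)=\bigl(j\,P_{j+1}(n)\bigr)^{n_j},\qquad P(n)=P_1(n).
\]
For example, $P(2,3)=1222\,1222$. If $n\le n'$, then $P_j(n)\preceq P_j(n')$. A channel will show that a vector $y$ is present by containing $P(f(y))$ as a subword.

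The next definition describes the channel contents that can arise after losses. We write $z|_j=(z_1,\dots,z_j)$, and $<_\lex$ for the lexicographic order. A vector $x\in\NN^d$ \emph{supports} $z\in\NN^d$ if $z_i\le f(x_j)$ for all $i\le j$.

\begin{definition}
Let $D\subseteq\NN^d$ be downward closed. A word $m_1\cdots m_\ell\in[d]^*$ is \emph{sound for} $D$ if there are \emph{addresses} $z^1,\dots,z^\ell\in\NN^d$ such that
\begin{description}
\item[(S1)] each $z^t$ is supported by some vector of $D$, and
\item[(S2)] $z^t|_{m_t}<_\lex z^s|_{m_t}$ whenever $s<t$.
\end{description}
\end{definition}

Subwords of sound words are sound. Condition (S2) for $s=t-1$ makes the addresses decrease lexicographically, so their prefixes of any fixed length never increase. It therefore suffices to check (S2) for $s=t-1$.

\begin{lemma}\label{lem:decode}
If $P(f(y))$ is sound for $D$, then $y\in D$.
\end{lemma}
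\begin{proof}
Fix addresses for $P(f(y))$. Call an address $z$ \emph{$j$-low} if $y_j\ge1$ and $z_i\le f(y_j-1)$ for all $i\le j$. A \emph{$j$-block} is one of the occurrences of $j\,P_{j+1}(f(y))$ in the definition of the word. The whole word is the only $0$-block. We show, by induction on $j=0,\dots,d$, that some $j$-block contains no address that is $i$-low for any $i\in[j]$.

The case $j=0$ is trivial. Take such a $(j-1)$-block. It contains $f(y_j)$ disjoint $j$-blocks. If $y_j=0$, any of them will do, so assume $y_j\ge1$.

Addresses in different $j$-blocks have different prefixes of length $j$. Indeed, let position $s$ lie in one $j$-block, and let $t$ lie in a later one that starts at position $t_0$. The letter at $t_0$ is $j$, so
\[
z^t|_j\le_\lex z^{t_0}|_j<_\lex z^s|_j .
\]
The $j$-low addresses have at most $(f(y_j-1)+1)^j$ different prefixes of length $j$. By~\eqref{eq:growth}, this is less than $f(y_j)$. So one of the $j$-blocks has no $j$-low address, which completes the induction.

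The resulting $d$-block is a single letter. Its address $z$ is supported by some $x\in D$. If $x_j<y_j$ for some $j$, then $z_i\le f(x_j)\le f(y_j-1)$ for all $i\le j$, and $z$ would be $j$-low. Hence $y\le x$, and $y\in D$.\qed
\end{proof}

We now construct sound words that contain all the patterns we need. Call $x$ \emph{sorted} if $x_1\le\dots\le x_d$. A sorted vector $x$ supports every $z\le f(x)$.

Let $E$ be a finite set of sorted vectors. The tree $T(E)$ has the empty tuple as its root. Its nodes at depth $j\in[d]$ are the tuples $\nu\in\NN^j$ for which some $x\in E$ satisfies $\nu_i<f(x_i)$ for all $i\le j$. We call such an $x$ a \emph{witness} for $\nu$. The children of a node $\nu$ are $(\nu,0),\dots,(\nu,c(\nu)-1)$, where $c(\nu)$ is their number.

Traverse $T(E)$ in preorder, visiting children from largest to smallest. Let $\code(E)\in[d]^*$ list the depths of the non-root nodes in this order. Then
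\begin{equation}\label{eq:code}
\code(\{x\})=P(f(x)),\qquad E\subseteq E'\ \Longrightarrow\ \code(E)\preceq\code(E').
\end{equation}

\begin{lemma}\label{lem:encode}
Let $\code(E)=m_1\cdots m_\ell$. There are $z^0,\dots,z^\ell\in\NN^d$ such that, for every $t\ge1$, some vector of $E$ supports $z^t$, and $z^t|_{m_t}$ is obtained from $z^{t-1}|_{m_t}$ by subtracting $1$ from the last entry. In particular, $\code(E)$ is sound for ${\downarrow}E$.
\end{lemma}
\begin{proof}
Give a node $\nu$ of depth less than $d$ the address $(\nu,c(\nu),0,\dots,0)$, and a node $\nu$ of depth $d$ the address $\nu$. List these addresses in the order of the traversal, starting with $z^0$ for the root.

Let $\nu$ be a node of depth $j\ge1$. If $j=d$, let $x$ be a witness for $\nu$. Otherwise $\nu$ has a child, since $f$ is positive, and we let $x$ be a witness for its largest child. In both cases the address of $\nu$ is at most $f(x)$, so $x$ supports it.

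Write $\nu=(\mu,\nu_j)$. If $\nu$ is the largest child of $\mu$, then the previous node is $\mu$, and $c(\mu)=\nu_j+1$. Otherwise the previous node is $(\mu,\nu_j+1)$ or a descendant of it. In both cases the previous address starts with $(\mu,\nu_j+1)$.\qed
\end{proof}

To handle unsorted vectors, we use one word for each permutation $\sigma$ of the coordinates. For any finite $E\subseteq\NN^d$, let $\Phi(E)$ be the tuple with components
\[
\Phi(E)_\sigma=\code\bigl(\{x\in\sigma(E):x\text{ is sorted}\}\bigr).
\]

\begin{corollary}
For finite downward-closed $D,D'\subseteq\NN^d$, we have $D\subseteq D'$ if and only if $\Phi(D)\le\Phi(D')$ in $([d]^*)^{d!}$.
\end{corollary}
\begin{proof}
One direction is~\eqref{eq:code}. For the other, let $x\in D$ and let $\sigma(x)$ be sorted. Then $P(f(\sigma(x)))\preceq\Phi(D)_\sigma\preceq\Phi(D')_\sigma$. The last word is sound for $\sigma(D')$ by Lemma~\ref{lem:encode}, so $x\in D'$ by Lemma~\ref{lem:decode}.\qed
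\end{proof}

\subsection{Computing with the Encoding}

A \emph{store} $S$ consists of $d!$ channels $S_\sigma$. It is \emph{sound for} $D$ if each $S_\sigma$ contains a word that is sound for $\sigma(D)$. Losses preserve this property. The store \emph{holds} $E$ if its content is exactly $\Phi(E)$.

A \emph{program} is a fragment of an LCS over the messages $[d]$ that has only $\varepsilon$-transitions, an entry state, and an exit state. An \emph{execution} is a run from entry to exit, with arbitrary losses. Runs that block are not executions. A program outputs a vector through the lengths of $d$ designated channels.

\begin{lemma}\label{lem:read}
There is a program $\Read(S)$ with the following properties.
\begin{enumerate}[(a)]
\item If $S$ is sound for $D$, then every execution outputs a vector of $D$ and leaves $S$ sound for $D$.
\item If $S$ holds $E$ and $x\in E$, then some execution outputs $x$ and leaves $S$ unchanged.
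\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:write}
Let $\Gen$ be a program that outputs a vector and does not use $S$. There is a program $\Write(S,\Gen)$, which calls $\Gen$ repeatedly, with the following properties.
\begin{enumerate}[(a)]
\item If all calls of $\Gen$ in an execution output vectors of a downward-closed set $D$, then the execution ends with $S$ sound for $D$.
\item If $E$ is finite and $\Gen$ can output each vector of $E$ while leaving its inputs unchanged, then some execution ends with $S$ holding $E$ and these inputs unchanged.
\end{enumerate}
\end{lemma}

\begin{proofidea}[Full proofs in Appendix~\ref{app:programs}]
$\Read$ guesses $n$, receives $P(n)$ using nested loops, and inverts $f$. A loss in a loop counter also lowers $n$, so the pattern for the final value of $n$ has really been received. Lemma~\ref{lem:decode} then applies.

$\Write$ keeps the current address in $d$ counters. Before sending the letter $j$, it decrements the $j$-th counter, refills the later ones, and lowers the address until an output of $\Gen$ supports it. Since addresses are visited in decreasing order, a loss can skip addresses but cannot repeat one.\qed
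\end{proofidea}

\subsection{The Simulation}

\begin{proofidea}[Theorem~\ref{thm:upper}; full proof in Appendix~\ref{app:simulation}]
The LCS keeps a store for each state $q$ of the HCS, which is sound for $D(w)_q$ after the history $w$. For each action, it writes new stores using a generator that reads a vector from an old store and applies transitions to it. To pass a guard, it must read some vector from the store of an accepting state of that guard. Soundness rules out false acceptance. Conversely, an accepted word is justified by finitely many runs, and the stores can hold their configurations exactly.\qed
\end{proofidea}

\section{Two Letters are Beyond Every Dimension}\label{sec:sub}

The language $\Sub$ is in $\LCS_2$: send the letters of $u$ to a channel, change state on $\#$, and receive the letters of $v$.

\begin{theorem}\label{thm:sub}
For every $d\ge1$, the language $\Sub$ is not in $\HCS_d$ and is not accepted by any monotone system over $\Ms(\NN^d)$. In particular, it is not the coverability language of a $\nu$-Petri net or of an unordered data net.
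\end{theorem}

Fix $d\ge1$. Call a quasi-order $X$ \emph{$d$-small} if $X\into\Ms([s]\times\NN^d)$ for some $s$. By Fact~\ref{fact:types}(a,b,d), a $d$-small order is a wqo and satisfies
\begin{equation}\label{eq:small}
o(X)\le\omega^{\omega^d\cdot s}<\omega^{\omega^{d+1}} .
\end{equation}
Let $\Lim(X)$ be the set of infinite non-decreasing sequences in $X$, where $(x_n)_n\le(y_n)_n$ if every $x_n$ is at most some $y_m$.

\subsection{Limits of Small Orders are Small}

\begin{lemma}\label{lem:limit}
The order $\Down([s]\times\NN^d)$ is $d$-small for every $s$. If $X$ is $d$-small, then so is $\Lim(X)$.
\end{lemma}
\begin{proofidea}[Full proof in Appendix~\ref{app:limit}]
A downward-closed set is described by finitely many vectors over $\NN\cup\{\infty\}$. A limit of multisets is described by a finite multiset of such vectors, together with the downward-closed set of elements that are available infinitely often. The positions of the infinite entries can be recorded in the label. This increases $s$ but not $d$.\qed
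\end{proofidea}

\subsection{Binary Words are Not Small}

We view a binary word as a sequence of blocks of $a$'s. Each passage to limits adds a new infinite block length, below the earlier infinite lengths. These lengths then behave like the letters of a growing alphabet.

Formally, let $C_n$ be the linear order
\[
0<1<2<\cdots<\infty_n<\cdots<\infty_2<\infty_1 ,
\]
so that $C_0=\NN$. The \emph{sum} of a non-empty word over $C_n$ is the usual sum if all its entries are finite, and its largest entry otherwise. This addition is associative and monotone, and a sum is at least each of its terms.

Let $X_n$ be the set of words over $C_n$ with the following relation. We put $x_1\cdots x_p\trianglelefteq v$ if $v$ has disjoint non-empty factors $v_1,\dots,v_p$, in this order, such that each $x_i$ is at most the sum of $v_i$. The relation is reflexive. It is also transitive: if $u\trianglelefteq v\trianglelefteq w$, replace each $v_i$ by the shortest factor of $w$ that spans the factors assigned to the entries of $v_i$.

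\begin{lemma}\label{lem:blocks}
We have $X_0\into(\{a,b\}^*,\preceq)$, and $X_{n+1}\into\Lim(X_n)$ for every $n\ge0$.
\end{lemma}
\begin{proof}
For the first statement, map $x_1\cdots x_p$ to $a^{x_1}b\cdots a^{x_p}b$. Suppose this word embeds into $a^{y_1}b\cdots a^{y_q}b$, with its $i$-th $b$ sent to the $k_i$-th $b$. Put $k_0=0$. Then $x_i\le y_{k_{i-1}+1}+\dots+y_{k_i}$ for each $i$, as required.

For the second statement, let $u^{(m)}\in X_n$ be obtained from $u\in X_{n+1}$ by replacing every $\infty_{n+1}$ by $m$. Map $u$ to the non-decreasing sequence $(u^{(m)})_m$. Suppose that $(u^{(m)})_m\le(v^{(m)})_m$. Choose $m$ greater than the total of all finite entries of $v$, and then $m'$ with $u^{(m)}\trianglelefteq v^{(m')}$. We show that the factors at the same positions witness $u\trianglelefteq v$.

Let $x$ be an entry of $u$. If $x\ne\infty_{n+1}$, then $x$ is at most the sum of its factor in $v^{(m')}$, which is at most the corresponding sum in $v$. If $x=\infty_{n+1}$, then its factor in $v^{(m')}$ has sum at least $m$. By the choice of $m$, the corresponding factor of $v$ has an infinite entry, so its sum is at least $\infty_{n+1}$.\qed
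\end{proof}

\begin{proposition}\label{prop:notsmall}
The order $(\{a,b\}^*,\preceq)$ is not $d$-small for any $d$.
\end{proposition}
\begin{proof}
Suppose it is $d$-small. By Lemmas~\ref{lem:limit} and~\ref{lem:blocks} and induction, every $X_n$ is $d$-small. Let $\Gamma_n$ be the chain $\{\infty_1,\dots,\infty_n\}$. On words over $\Gamma_n$, sums are maxima, so $\trianglelefteq$ is the usual order of $\Gamma_n^*$. Hence $o(X_n)\ge\omega^{\omega^{n-1}}$ for $n\ge1$, by Fact~\ref{fact:types}(a,c). For $n=d+2$, this contradicts~\eqref{eq:small}.\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:sub}.}
The language $\Sub$ compares $(\{a,b\}^*,\preceq)$, with $u_x=x\#$ and $v_x=x$. By Lemma~\ref{lem:compare} and Proposition~\ref{prop:notsmall}, no monotone system over a $d$-small order accepts it. The order $\Ms(\NN^d)$ is $d$-small by definition. By Lemmas~\ref{lem:step} and~\ref{lem:limit}, every language in $\HCS_d$ is accepted by a monotone system over a $d$-small order.\qed

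\paragraph{Proof of Theorem~\ref{thm:main}.}
Both families grow with their index. Part~(i) follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. Part~(ii) follows from Proposition~\ref{prop:one} and Theorem~\ref{thm:sub}. The language $K_{d+1}$ is in $\HCS_{d+1}$ but not in $\LCS_d\supseteq\HCS_d$, and $\Sub$ separates the two unions.\qed

\appendix

\section{Missing Proofs from Section~\ref{sec:upper}}

\subsection{Programs on Lossy Channels}\label{app:programs}

Programs may choose non-deterministically, and $\kw{repeat}\{B\}$ runs $B$ any number of times, possibly zero. Each occurrence of a macro has its own scratch channels. Whenever we exhibit an execution, it has no losses except those we mention.

A \emph{counter} is a channel that only contains the letter $1$. Its value is its length. The commands $\inc x$ and $\dec x$ send and receive this letter, so $\dec x$ blocks at zero. We write $\kw{guess}x$ for $\kw{clear}x;\ \kw{repeat}\{\inc x\}$.

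\paragraph{Loops.}
Let $x'$ be a scratch counter, and let $B$ use neither $x$ nor $x'$. The macro $\kw{for}x\ \kw{do}B$ stands for
\[
\kw{clear}x';\quad\kw{repeat}\{\dec x;\ B;\ \inc{x'}\};\quad\kw{clear}x;\quad\kw{repeat}\{\dec{x'};\ \inc x\}.
\]
If an execution runs $B$ exactly $k$ times, then
\begin{equation}\label{eq:for}
x_{\mathrm{after}}\le k\le x_{\mathrm{before}} .
\end{equation}
Both can be equalities, provided $B$ can be completed that often.

Consider nested loops on distinct counters that are not otherwise used in the nest. By~\eqref{eq:for}, the value of a loop counter does not increase from one execution of its loop to the next. So every execution of that loop makes at most as many iterations as the counter's value before the nest, and at least as many as its value after the nest.

\paragraph{Assignments.}
Let $g$ be a monotone function. A program \emph{implements} $y:=g(x_1,\dots,x_e)$ if the following hold, where $g$ is evaluated on the initial values.
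\begin{itemize}
\item Every execution ends with $y\le g(x_1,\dots,x_e)$, and with no input other than $y$ increased.
\item Some execution ends with $y=g(x_1,\dots,x_e)$, and with the inputs other than $y$ unchanged.
\end{itemize}
We use the following implementations, with scratch counters $r_1,\dots,r_e,s$. In the second, third, and fourth, $y$ may be one of the inputs.
\begin{enumerate}[(1)]
\item $y:=x$. Clear $y$ and run $\kw{for}x\ \kw{do}\inc y$.
\item $y:=\min(x_1,\dots,x_e)$. Run $r_i:=x_i$ for each $i$ and clear $y$. Then repeatedly decrement all the $r_i$ and increment $y$.
\item $y:=x^e$. Run $r_i:=x$ for each $i$ and clear $y$. Then run $\inc y$ inside nested loops on $r_1,\dots,r_e$. By the upper bound on iterations, there are at most $x^e$ increments.
\item $y:=\lfloor x^{1/e}\rfloor$. Run $s:=x$ and guess $r_1,\dots,r_e$. Run $\dec s$ inside nested loops on $r_1,\dots,r_e$, and then $y:=\min(r_1,\dots,r_e)$. By the lower bound on iterations, the number of decrements is at least the product of the values of the $r_i$ after the nest. So it is at least $y^e$, and it is at most the initial value of $x$.
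\item $y:=f(x)$. Clear $y$, increment it twice, and run $\kw{for}x\ \kw{do}y:=y^{2d}$.
\end{enumerate}
In each case, the exact result is obtained by running all loops in full. In (4) one guesses $r_i=\lfloor x^{1/e}\rfloor$.

To invert $f$, let $\mathsf{Invert}(x,y)$ be the program
\[
\kw{clear}y;\quad\kw{repeat}\{x:=\lfloor x^{1/(2d)}\rfloor;\ \inc y\};\quad\dec x;\quad\dec x .
\]
If an execution makes $k$ iterations, then $x\ge2=f(0)$ after the last one. Working backwards, $x\ge f(k)$ initially. Since $y_{\mathrm{after}}\le k$, every execution satisfies $f(y_{\mathrm{after}})\le x_{\mathrm{before}}$. If $x_{\mathrm{before}}=f(k)$, some execution ends with $y=k$.

\paragraph{Copying a channel.}
To copy $c$ to $c'$, clear $c'$ and a scratch channel $c''$. Repeatedly receive a letter from $c$ and send it to both $c'$ and $c''$. Then clear $c$, and repeatedly move a letter from $c''$ to $c$. Every execution leaves subwords of the original content of $c$ in both $c$ and $c'$. Some execution leaves the whole content in both.

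\paragraph{Proof of Lemma~\ref{lem:read}.}
Let $c$ be a scratch channel, and let $n_1,\dots,n_d$ and $y_1,\dots,y_d$ be scratch counters. Let $R_{d+1}$ be the empty program, and let
\[
R_j=\kw{for}n_j\ \kw{do}\{c?j;\ R_{j+1}\}.
\]
The program $\Read(S)$ is as follows.
\begin{enumerate}[1.]
\item Choose $\sigma$ and copy $S_\sigma$ to $c$.
\item Guess $n_1,\dots,n_d$ and run $R_1$.
\item Run $\mathsf{Invert}(n_j,y_j)$ for each $j$.
\item Assign $\sigma^{-1}(y)$ to the output counters.
\end{enumerate}

For (a), let $\bar n$ be the value of $n$ after Step~2, and let $\bar y$ be the value of $y$ after Step~3. Every execution of $R_j$ makes at least $\bar n_j$ iterations. By downward induction on $j$, the word it receives contains $P_j(\bar n)$ as a subword. The word received by $R_1$ is a subword of the original content of $S_\sigma$. Since $f(\bar y)\le\bar n$, it follows that $P(f(\bar y))$ is sound for $\sigma(D)$. By Lemma~\ref{lem:decode}, $\bar y\in\sigma(D)$. The output is at most $\sigma^{-1}(\bar y)$, so it lies in $D$. Each channel of $S$ ends with a subword of its original content, so $S$ remains sound.

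For (b), choose $\sigma$ such that $\sigma(x)$ is sorted, copy exactly, and guess $n=f(\sigma(x))$. By~\eqref{eq:code}, $P(n)$ is a subword of the content of $c$. Lose all other letters of $c$, and run the remaining steps exactly.\qed

\paragraph{Proof of Lemma~\ref{lem:write}.}
The program uses counters $z_1,\dots,z_d$, $x_1,\dots,x_d$, and $b$, none of which is used by $\Gen$. For each $\sigma$ in turn, it clears $S_\sigma$, guesses $z_1,\dots,z_d$, and repeats the following steps any number of times.
\begin{enumerate}[1.]
\item Choose $j\in[d]$, run $\dec{z_j}$, and guess $z_{j+1},\dots,z_d$.
\item Call $\Gen$, and assign its output, permuted by $\sigma$, to $x$.
\item For all $1\le i\le k\le d$, run $b:=f(x_k)$ and then $z_i:=\min(z_i,b)$.
\item Send $j$ to $S_\sigma$.
\end{enumerate}

For (a), fix $\sigma$. Let $m_t$ be the $t$-th letter sent to $S_\sigma$, and let $z^t$ be the value of $z$ at that moment. After Step~2, $x$ lies in $\sigma(D)$. Step~3 ensures that this vector supports $z^t$, which gives (S1).

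Neither losses nor the assignments in Step~3 increase an entry of $z$. So, for $t\ge2$ and $j=m_t$, we have $z^t_i\le z^{t-1}_i$ for $i<j$, and $z^t_j<z^{t-1}_j$. This gives (S2) for consecutive positions, which suffices. The word sent is therefore sound for $\sigma(D)$, and so is the subword that remains in $S_\sigma$.

For (b), let $\Phi(E)_\sigma=m_1\cdots m_\ell$, and take $z^0,\dots,z^\ell$ from Lemma~\ref{lem:encode}. Guess $z=z^0$ and make $\ell$ iterations. In iteration $t$, choose $j=m_t$. The decrement makes $z|_j$ equal to $z^t|_j$, and we guess the remaining entries of $z^t$. Let $\Gen$ output a vector of $E$ whose image under $\sigma$ supports $z^t$. Run exactly, Step~3 then leaves $z$ unchanged. In the end $S_\sigma$ contains $\Phi(E)_\sigma$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:simulation}

Let $A=(V_1,\dots,V_r)$ be a nested $d$-HCS over $\Sigma$. We construct an LCS for $h(L(A))$. It has two stores $S_q$ and $S'_q$ for each state $q$ of $A$. Its finite control contains sets $B,B'\subseteq[r]$, and a bit that lets it exchange the roles of the primed and unprimed stores.

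The LCS performs an initial round, followed by any number of rounds for letters of $\Sigma$. A round for $a$ starts with a transition labelled $h(a)$. All other transitions are labelled $\varepsilon$. The round sets $B'=\emptyset$ and then does the following for $i=1,\dots,r$.
\begin{enumerate}[1.]
\item For each state $q$ of $V_i$, run $\Write(S'_q,\Gen_q)$.
\item Optionally, choose an accepting state $q$ of $V_i$, run $\Read(S'_q)$, and add $i$ to $B'$.
\end{enumerate}
Finally it sets $B=B'$ and exchanges the stores.

The generator $\Gen_q$ chooses a state $p$ of $V_i$ and obtains a vector from $\Read(S_p)$. It then follows a path of $V_i$ from $p$ to $q$, applies the effect of each transition to the vector by increments and decrements, and outputs the result. The path must consist of one $a$-transition, whose guard is absent or in $B$, followed by $\varepsilon$-transitions, whose guards are absent or in $B'$.

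The initial round is the same, except that it reads no input and that $\Gen_q$ starts from the initial state of $V_i$ with the zero vector and follows only $\varepsilon$-transitions. The LCS accepts when it has just completed a round and $r\in B$.

The construction is effective and uses only the message letters $[d]$. The theorem follows from the next two claims.

\begin{numberedclaim}
After any execution of the initial round and the rounds for a word $w$, each $S_q$ is sound for $D(w)_q$, and $w\in L_j$ for every $j\in B$.
\end{numberedclaim}
\begin{proof}
Assume the claim for $w$, and consider a round for $a$. By Lemma~\ref{lem:read}(a), the stores $S_p$ remain sound throughout the round. We show by induction on $i$ that, after stage $i$, the store $S'_q$ is sound for $D(wa)_q$ for all states $q$ of $V_1,\dots,V_i$, and that $wa\in L_j$ for all $j\in B'$.

In a call of $\Gen_q$ at stage $i$, the vector $x$ read from $S_p$ lies in $D(w)_p$. Losses only lower the counters. So the chosen path can be followed from $(p,x)$ in $V_i$, and its true result is at least the output. The guard of the first transition is enabled by $D(w)$, and the other guards are enabled by $D(wa)$. By Lemma~\ref{lem:step}, the output lies in $D(wa)_q$. By Lemma~\ref{lem:write}(a), $S'_q$ is sound for this set.

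If Step~2 adds $i$ to $B'$, then $\Read(S'_q)$ has output a vector of $D(wa)_q$ for an accepting state $q$. Hence $wa\in L_i$. This step keeps $S'_q$ sound, which completes the induction on $i$.

The initial round is handled in the same way, with paths that start in the initial configuration.\qed
\end{proof}

\begin{numberedclaim}
If $w\in L(A)$, then some execution of the initial round and the rounds for $w$ ends with $r\in B$.
\end{numberedclaim}
\begin{proof}
We choose a set $\Rr$ of admissible runs. Start with an accepting run of $V_r$ on $w$. Whenever a chosen run takes a transition with guard $j$ after reading $u$, also choose an admissible accepting run of $V_j$ on $u$. Runs are finite and guards refer to smaller indices, so $\Rr$ is finite.

Let $u$ be a prefix of $w$. For each run in $\Rr$ that reads at least $u$, take the last configuration at which it has read exactly $u$. Let $E_q(u)$ be the finite set of vectors that occur with state $q$ among these configurations. Let $B(u)$ be the set of $j$ such that $\Rr$ contains an accepting run of $V_j$ on $u$. We show that the rounds for $u$ can end with $B=B(u)$ and with each $S_q$ holding $E_q(u)$.

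Assume this for $u$, and let $ua$ be a prefix of $w$. In the round for $a$, we maintain $B'=B(ua)\cap[i-1]$ at the start of stage $i$. Let $q$ be a state of $V_i$ and $x\in E_q(ua)$. The run that contributes $x$ reaches $(q,x)$ from some $(p,x')$ with $x'\in E_p(u)$, by an $a$-transition followed by $\varepsilon$-transitions. By the choice of $\Rr$, the first guard is absent or in $B(u)$, and the others are absent or in $B(ua)\cap[i-1]$.

By Lemma~\ref{lem:read}(b), $\Gen_q$ can therefore output $x$ and leave the stores unchanged. By Lemma~\ref{lem:write}(b), Step~1 can end with each $S'_q$ holding $E_q(ua)$. If $i\in B(ua)$, then $E_q(ua)\ne\emptyset$ for some accepting state $q$ of $V_i$, so Step~2 can add $i$ without changing the stores. Otherwise we skip Step~2.

The same argument, with paths from the initial configurations, covers the initial round. Since $r\in B(w)$, the claim follows.\qed
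\end{proof}

\section{Missing Proofs from Section~\ref{sec:sub}}\label{app:limit}

\paragraph{Proof of Lemma~\ref{lem:limit}.}
Let $U=[s]\times\NN^d$ and $\overline U=[s]\times(\NN\cup\{\infty\})^d$. Recording the set of infinite coordinates in the label, and replacing these coordinates by $0$, gives $\overline U\into[2^ds]\times\NN^d$. So $\overline U$ is a wqo. Applying this map to each element shows that $\Ms(\overline U)$ is $d$-small. So is $\Ms(\overline U)\times\Ms(\overline U)$: merge the two multisets, and use one more bit in the label to tell their elements apart.

Every downward-closed $D\subseteq U$ consists of the elements of $U$ that lie below some element of a finite set $G(D)\subseteq\overline U$ (see, e.g.,~\cite[Lemma~3.3]{AW}). If $G(D)\le G(D')$ in $\Ms(\overline U)$, then $D\subseteq D'$. Hence $\Down(U)$ is $d$-small.

Now let $\varphi\colon X\to\Ms(U)$ be a reflection. The next two claims show that $\Lim(X)$ is $d$-small.

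\begin{numberedclaim}
$\Lim(X)\into\Lim(\Ms(U))$.
\end{numberedclaim}
\begin{proof}
Map $(x_n)_n$ to an infinite non-decreasing subsequence of $(\varphi(x_n))_n$. One exists because $\Ms(U)$ is a wqo. Suppose that the image of $(x_n)_n$ is at most that of $(y_n)_n$. Given $n$, take an index $n'\ge n$ of the chosen subsequence. Then $\varphi(x_{n'})\le\varphi(y_m)$ for some $m$, so $x_n\le x_{n'}\le y_m$.\qed
\end{proof}

\begin{numberedclaim}
$\Lim(\Ms(U))\into\Ms(\overline U)\times\Ms(\overline U)$.
\end{numberedclaim}
\begin{proof}
Let $A_0\le A_1\le\cdots$ be multisets over $U$, and fix injections that witness these inequalities. The injections link the elements into disjoint \emph{threads}. Each thread starts in some $A_n$ and has one element in every later multiset. It is non-decreasing, and its \emph{limit} is its supremum in $\overline U$.

Call a thread \emph{rare} if only finitely many threads have a limit greater than or equal to its own. There are finitely many rare threads. Otherwise, since $\overline U$ is a wqo, there would be an infinite sequence of distinct rare threads with non-decreasing limits, and its first member would not be rare.

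Let $F\in\Ms(\overline U)$ be the multiset of limits of the rare threads. Let $D\subseteq U$ be the downward-closed set of elements that lie below the limits of infinitely many threads. We map $(A_n)_n$ to $(F,G(D))$.

Suppose that $(A'_n)_n$ is mapped to $(F',G(D'))$, with $F\le F'$ and $G(D)\le G(D')$. Fix $n$. We assign to each element of $A_n$ its own thread of $(A'_m)_m$, with a limit greater than or equal to that element. For elements on rare threads, the injection witnessing $F\le F'$ provides such threads. Each remaining element lies in $D\subseteq D'$. It therefore has infinitely many candidate threads, and we choose an unused one.

For large enough $m$, each of the finitely many chosen threads has started by $A'_m$, and its element in $A'_m$ is at least the element assigned to it. So $A_n\le A'_m$. Since $n$ was arbitrary, $(A_n)_n\le(A'_n)_n$.\qed
\end{proof}

\end{document}
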